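# The control amplitude needed for partial stabilization of regular nonlinear systems along Lipschitz curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the controls of an underactuated system must be if some state variables have to follow a Lipschitz curve with tolerances $p^{w_1},\dots,p^{w_{n_1}}$, while the other variables are free. We consider control-affine systems whose drift is bounded and whose control vector fields are bounded with all derivatives. A flag of modules of vector fields is built from the weights $w_i$ by a max-plus rule. If this flag uniformly spans the stabilized directions at level $\kappa$, a feedback of amplitude $O(p^{-\kappa})$ is constructed. Under a uniform constant rank condition, and for curves that may be fast enough compared with the drift, the least such $\kappa$ is optimal, even if the curve is known in advance. The results are applied to two vehicle models.

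## I. Introduction

Many tasks in robotics prescribe the motion of only a part of the state, and different coordinates usually come with different tolerances. Such tasks belong to partial stability theory [1]. If the prescribed motion is not feasible, it can still be followed approximately by using oscillating inputs [2], [3], [4]. The amplitude of these inputs grows as the tolerance decreases.

In the paper [5], which builds on [6], Grushkovskaya, Vasylieva, and Zuyev steer a part $y$ of the state $x=(y,z)$ to the $p$-neighborhood of a Lipschitz curve. They assume that the $y$-components of the control vector fields and of their first Lie brackets span the $y$-space. Leaving $z$ free thus reduces the number of brackets in the design. We ask whether it also reduces the control effort, and by how much.

The effort is well understood when the whole state must stay in a sub-Riemannian tube of radius $p$. For an equiregular system and a curve whose tangent requires brackets of length $\ell$, Jean showed that the least $L^1$-norm of the control has order $p^{1-\ell}$ [7], [8]. Systems with drift are treated in [9], and finer asymptotics are studied in [10], [11]. Small reachable sets in an output space are computed numerically in [12]. The estimates in [7]–[11] constrain every coordinate, with tolerances dictated by the system itself. They do not determine the cost for the tubes of [5], or for tolerances dictated by the task.

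The present paper determines the order of the worst-case cost for arbitrary power-law tolerances and any number of free variables. The upper bound needs boundedness of the data and a rank condition. The lower bound needs, in addition, constant ranks in a uniform sense and references that may be fast enough compared with the drift. The exponent is not determined by the length of the brackets. In one family of systems requiring brackets of length $N$, the optimal amplitude has order $p^{1-N}$ if all variables have tolerance $p$, and order $p^{-1}$ once a single variable is released.

Section II states the problem. Section III defines the flag and gives the two bounds (Theorems 1 and 2), which are proved in the Appendix. Section IV treats an underwater vehicle and a tractor with trailers.

## II. Preliminaries

### A. Notations and definitions

Consider the system
$$\dot x=f_0(t,x)+\sum_{k=1}^m f_k(x)u_k,\qquad x=(y,z)\in D=D_y\times\mathbb R^{n_2},\tag{1}$$
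where $D_y\subseteq\mathbb R^{n_1}$ is a domain, $n_2\ge0$, and $n=n_1+n_2$. The $y$-part of a vector field $X$ is $X^y=(X^1,\dots,X^{n_1})^T$, and $g_k=f_k^y$. We write $\exp(X)$ for the time-one flow of $X$ and $T_*X$ for the push-forward of $X$ by a diffeomorphism $T$. The standard basis of $\mathbb R^{n_1}$ is denoted by $\mathbf e_i$.

Let $\mathcal B$ be the algebra of smooth functions on $D$ that are bounded together with each derivative. Let $\mathcal X$ be the set of vector fields with components in $\mathcal B$. A *module* is a $\mathcal B$-submodule of $\mathcal X$.

Fix real *weights* $w_1,\dots,w_{n_1}>0$, and let $\lambda_1<\dots<\lambda_\nu$ be their distinct values. Denote by $\Pi_\lambda$ the projector of $\mathbb R^{n_1}$ onto the coordinates of weight $\lambda$. The combinations of the weights with nonnegative integer coefficients form a discrete set $\Gamma$. The *weight of a vector field* is
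$$w(X)=\max\{w_i: X^i\not\equiv0\},\qquad w(X)=0\ \text{ if } X^y\equiv0 .$$
Note that $w([X,Y])\le\max\{w(X),w(Y)\}$. A field in $\mathcal X$ of weight zero is complete, and its flow preserves $y$.

**Definition 1.** A *sampled-sign feedback* is a law $u=u(t,x(t),\sigma(t))$ that is piecewise constant in $t$ and smooth in $x$. Here $\sigma_i(t)\in\{-1,1\}$ is the sign of $y_i^*-y_i$ at the latest multiple of a sampling period that depends only on $w_i$. The curve $y^*$ is the reference, and $\operatorname{sign}0=1$.

### B. Problem statement

Fix $L,\delta>0$ such that $D_y$ contains a ball of radius $3\delta$. Let $\mathcal R$ be the class of $L$-Lipschitz curves $y^*:\mathbb R^+\to D_y$ with $B_{2\delta}(y^*(t))\subseteq D_y$ for all $t$. For $y^*\in\mathcal R$, consider the tube
$$Y^p_t=\{x\in D:\ |y_i-y_i^*(t)|\le p^{w_i},\ i=\overline{1,n_1}\}.$$
For $w_i\equiv1$, this is the tube of [5] up to the choice of the norm. We require the practical stability estimate
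$$|y_i(t)-y_i^*(t)|\le\max\{|y_i(0)-y_i^*(0)|-t,\,0\}+p^{w_i},\qquad t\ge0,\ \ i=\overline{1,n_1}.\tag{2}$$
It implies that the solution lies in the tube after a finite time, and at all times if $y(0)=y^*(0)$. Forward invariance of the whole tube is not required.

**Problem 1.** *Let $U(p)$ be the infimum of $\sup\|u\|$ over all nonanticipating control laws that ensure (2) for every $y^*\in\mathcal R$ and every $x(0)$ with $\|y(0)-y^*(0)\|\le\delta$. Find the order of $U(p)$ as $p\to0$.*

## III. Main result

We sort vector fields by the amplitude $p^{-a}$ needed to imitate them inside the tube. The following heuristic motivates the definition. A field $X$ can be followed for a time $p^{w(X)}$ without leaving the tube. If $X$ and $Y$ have levels $a$ and $b$, the commutator of two such motions gives the displacement $p^{w(X)+w(Y)}[X,Y]$ for the effort $p^{w(X)-a}+p^{w(Y)-b}$. A field of weight zero can be followed for unit time, so its whole flow is available.

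**Definition 2.** An increasing family of modules $\{\Delta_a\}_{a\in\Gamma}$ is an *admissible flag* if $f_1,\dots,f_m\in\Delta_0$ and the following rule holds. Let $X\in\Delta_a$, $Y\in\Delta_b$, $w(Y)>0$, and
$$c=\max\{a+w(Y),\ b+w(X)\}.\tag{3}$$
Then $[X,Y]\in\Delta_c$ if $w(X)>0$, and $\exp(X)_*Y\in\Delta_c$ if $w(X)=0$. The levelwise intersection of all admissible flags is admissible. We call it the *tolerance flag* of system (1).

A flag satisfies the *rank condition at level $a$* if
$$\text{for each } i \text{ there is an } X_i\in\Delta_a \text{ with } X_i^y\equiv\mathbf e_i.\tag{4}$$
Equivalently, the $y$-parts of finitely many fields in $\Delta_a$ span $\mathbb R^{n_1}$ uniformly in $x$.

Let $P_{a,\lambda}(x)$ be the orthogonal projector onto
$$G_{a,\lambda}(x)=\{\Pi_\lambda X^y(x):\ X\in\Delta_a,\ w(X)\le\lambda\}.$$

**Definition 3.** A flag is *regular* if, for all $a$ and $i$, there is an $X\in\Delta_a$ with $w(X)\le w_i$ and $\Pi_{w_i}X^y\equiv P_{a,w_i}\mathbf e_i$.

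This is a uniform constant rank condition. It holds if each $G_{a,\lambda}(x)$ is the range of a matrix $M(x)$ of constant rank whose columns are finitely many of the above vectors $\Pi_\lambda X^y$, and whose nonzero singular values are bounded away from zero. Indeed, the pseudoinverse $M^+$ then has entries in $\mathcal B$, and $P_{a,\lambda}=MM^+$.

**Assumption 1.** The fields $f_1,\dots,f_m$ belong to $\mathcal X$. The drift $f_0$ is bounded, measurable in $t$, and locally Lipschitz in $x$ uniformly in $t$.

**Theorem 1.** *Let Assumption 1 hold, and let the tolerance flag satisfy (4) at a level $\kappa$. Then there exist $C,\bar p>0$ such that, for each $p\in(0,\bar p]$, there is a sampled-sign feedback with $\|u\|\le Cp^{-\kappa}$ and the following property. For every $y^*\in\mathcal R$ and every $x(0)$ with $\|y(0)-y^*(0)\|\le\delta$, the solution of (1) exists for all $t\ge0$ and satisfies (2).*

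**Theorem 2.** *Let Assumption 1 hold, let $\kappa>0$, and suppose that some regular admissible flag violates (4) at all levels $a<\kappa$. Then there is a constant $A_0$, independent of $f_0$, such that the following holds whenever $L\ge A_0\sup\|g_0\|$. There exist $c,\bar p>0$ such that, for all $p\in(0,\bar p]$:*

*a) for one periodic curve $y^*\in\mathcal R$, independent of $p$, every solution of (1) that lies in $Y_t^p$ for all large $t$ satisfies $\|u\|_{L^\infty}\ge cp^{-\kappa}$;*

*b) for some periodic curve $y^*\in\mathcal R$ depending on $p$, every such solution satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\|u\|\,dt\ge cp^{-\kappa}.$$

*The initial state and the locally integrable control are arbitrary here. In particular, they may depend on the whole curve $y^*$.*

Both proofs are given in the Appendix. Together, the theorems solve Problem 1 in the regular case.

**Corollary 1.** *Let Assumption 1 hold, let the tolerance flag be regular, and let $\kappa>0$ be the least level at which it satisfies (4). If $L\ge A_0\sup\|g_0\|$, then*
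$$cp^{-\kappa}\le U(p)\le Cp^{-\kappa}\qquad\text{for all small } p.$$

**Remark 1.** Let $w_i\equiv1$, as in [5], and let $g_k\not\equiv0$ for some $k\ge1$. A field of weight zero in $\Delta_a$ is then a difference of two fields of weight one in $\Delta_a$. Hence the tolerance flag is obtained as follows:

- $\Delta_0$ is generated by $f_1,\dots,f_m$;
- $\Delta_{a+1}$ is the smallest module that contains $\Delta_a+[\Delta_a,\Delta_a]$ and is invariant under the flows of all $X\in\Delta_a$ with $X^y\equiv0$.

Without free variables, this is the classical derived flag. With free variables, the values of all brackets $\operatorname{ad}_X^jY$ with such an $X$ and $Y\in\Delta_a$ are gained in one step. The rank condition of [5], with a bounded inverse matrix, gives $\kappa\le1$.

**Remark 2.** There is also a bound for an individual smooth curve. Let $w_i\equiv1$ and $g_0\equiv0$, and let the flag be admissible and regular. For $y^*\in C^2([0,T];D_y)$ and an integer $k\ge1$, every solution in $Y^p_t$ with $p\le1$ satisfies
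$$\int_0^T\operatorname{dist}^2\big(\dot y^*(t),G_{k-1,1}(x(t))\big)\,dt\le C\Big(p+p^k\int_0^T\|u\|\,dt\Big),\tag{5}$$
where $C$ depends neither on $p$ nor on the solution. This is proved at the end of the Appendix.

## IV. Case study: two vehicle models

### A. An underwater vehicle with two controls

Take the kinematic underwater vehicle of [5], and suppose that it can rotate only about one body-fixed axis. Let this axis form an angle $\gamma\in(0,\pi/2)$ with the direction of thrust. In a suitable inertial frame, the position $\mathbf r$ and the rotation angle $\theta$ satisfy
$$\dot{\mathbf r}=g(\theta)u_1,\qquad\dot\theta=u_2,\tag{6}$$
with $g=(\cos\gamma,\ \sin\gamma\cos\theta,\ \sin\gamma\sin\theta)^T$.

More generally, let $g:\mathbb R\to\mathbb R^N$, $N\ge2$, be smooth and periodic, with $\det(g,g',\dots,g^{(N-1)})\ne0$ everywhere. For the vehicle, this determinant equals $\cos\gamma\sin^2\gamma$. For $N=2k+1$, one can take $g=(1,\cos\theta,\sin\theta,\dots,\cos k\theta,\sin k\theta)^T$. Brackets of length $N$ are needed to span the position space.

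Give $\mathbf r$ the weight $1$ and $\theta$ the weight $\beta\ge0$, where $\beta=0$ means that $\theta$ is free. Put $Z=\partial_\theta$ and $Y_j=(g^{(j)}(\theta),0)$. Let $a_0=0$ and $a_j=\max\{1,\beta\}+(j-1)\beta$ for $j\ge1$. We claim that the tolerance flag is
$$\Delta_a=\operatorname{span}_{\mathcal B}\{Z,\ Y_j: a_j\le a\}.\tag{7}$$

Let $\beta>0$. Rule (3) puts $Y_{j+1}=[Z,Y_j]$ at the level $\max\{1,a_j+\beta\}=a_{j+1}$, so it remains to check that (7) is admissible. Take $X=\alpha Z+Y\in\Delta_a$ and $X'=\alpha'Z+Y'\in\Delta_b$, where $Y,Y'$ have no $\theta$-component. Since the $Y_j$ commute,
$$[X,X']\equiv\alpha[Z,Y']-\alpha'[Z,Y]\mod\Delta_{\max\{a,b\}}.$$
If the first term is nonzero, then $w(X)\ge\beta$ and $w(X')\ge1$. Thus $c\ge\max\{1,b+\beta\}$, and this term lies in $\Delta_c$. The second term is treated symmetrically.

If $\beta=0$, then $\Delta_1$ contains all shifts $(g(\theta-\tau),0)$. Their divided differences approximate $Y_0,\dots,Y_{N-1}$ uniformly, so $\Delta_1=\mathcal X$. This proves (7).

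The flag (7) is regular, and $\kappa=a_{N-1}$. In terms of the angular tolerance $q=p^\beta$, Corollary 1 gives
$$U\asymp\frac1{q^{N-2}\min\{p,q\}}.$$
The order is $p^{1-N}$ for $q=p$, and $p^{-1}$ for a free angle. For the vehicle with $q\ge p$, it is $1/(pq)$.

### B. A tractor with trailers

Consider a tractor with $N\ge1$ trailers and links of unit length. Let $\mathbf r\in\mathbb C$ be the axle midpoint of the last trailer. Let $\theta_0,\dots,\theta_N$ be the headings, counted from the rear, and put $\varphi_j=\theta_j-\theta_{j-1}$. The model is
$$\dot{\mathbf r}=v_0e^{\mathrm i\theta_0},\qquad\dot\theta_{j-1}=v_j\sin\varphi_j,\qquad v_{j-1}=v_j\cos\varphi_j,\qquad j=\overline{1,N},$$
with $v_N=u_1$ and $\dot\theta_N=u_2$.

First, take the domain $|\varphi_j|<\bar\varphi<\pi/2$. Give $\mathbf r$ the weight $1$ and the headings a weight $\beta\in(0,1]$. Put $Y=f_1/\prod_j\cos\varphi_j$. For $j\ge1$, the bracket $[\partial_{\theta_j},Y]$ is a combination of $\partial_{\theta_{j-1}},\dots,\partial_{\theta_{N-1}}$ whose first coefficient is at least $1$. The bracket $[\partial_{\theta_0},Y]$ supplies the lateral direction. As in the previous example,
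$$\Delta_a=\operatorname{span}_{\mathcal B}\{Y,\ \partial_{\theta_j}:j\ge N-a\}\quad\text{for }a<N+1,\qquad\Delta_{N+1}=\mathcal X.$$
Hence $U(p)\asymp p^{-N-1}$, however small $\beta$ is.

Now let the headings be free and unrestricted. Regularity fails at $\varphi_1=\pi/2$, where the last trailer can spin in place. Choose $u_1$ so that $v_1$ equals a constant $\Omega$. Use the time $\Omega t$, and put $\eta=e^{-\mathrm i\theta_0}(\mathbf r-\mathbf r^*)$. Then
$$\eta'=\cos\varphi_1-\mathrm i\eta\sin\varphi_1-e^{-\mathrm i\theta_0}\dot{\mathbf r}^*/\Omega,\qquad\varphi_j'=\frac{\tan\varphi_{j+1}-\sin\varphi_j}{\prod_{k=2}^j\cos\varphi_k}\quad(j<N),$$
and $\varphi_N'$ can be taken as a new input.

For $\dot{\mathbf r}^*=0$, there is an equilibrium at $\eta=0$, $\varphi_j=\arcsin j^{-1/2}$. Its linearization is a harmonic oscillator driven through a triangular chain with nonzero couplings, so it is controllable. Under a stabilizing linear feedback, the solution starting at this equilibrium satisfies $|\eta|\le CL/\Omega$ for large $\Omega$. From this initial configuration, an amplitude $O(1/p)$ therefore suffices for every $N$.

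This shows that regularity cannot be omitted from Theorem 2. Indeed, the fields of weight zero in $\Delta_0$ are the multiples of $\partial_{\theta_N}$. By Remark 1, all fields in $\Delta_1$ move $\mathbf r$ parallel to $e^{\mathrm i\theta_0}$, so (4) fails at the levels below $2$.

## V. Conclusion

For regular systems and references that may be fast enough compared with the drift, the worst-case amplitude of partial stabilization is determined by rule (3). The rule shows which tolerances are expensive and how much is saved by releasing a variable. We have not optimized the constants. The exact cost along an individual curve and the cost for singular flags remain open. The trailer example shows that singular configurations can be much cheaper than regular ones.

## Appendix

The upper bound uses several known devices: product formulas in nilpotent groups [13], conjugation as in Lie saturation [14], an auxiliary state as in [3], and the rate-monotonic priority rule [15]. The degree-by-degree correction in the lower bound is modeled on the construction of privileged coordinates [16].

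### A. Maneuvers

Let $p\in(0,1]$. For a family of maps on $\mathbb R^n$, the symbol $O(p^s)$ means that the derivatives of each order $k\ge0$ are bounded by $C_kp^s$, uniformly in all parameters of the family. Put $w_i=0$ for $i>n_1$.

A family of diffeomorphisms $\Phi$ of $\mathbb R^n$ is *tame* if, for all $i$, the $i$-th components of $\Phi-\mathrm{id}$ and $\Phi^{-1}-\mathrm{id}$ are $O(p^{w_i})$. By the chain rule, inversion and composition of a bounded number of tame families preserve tameness. These operations also preserve errors $O(p^N)$ between tame families. If a field $X$ is bounded with all derivatives and $w(X)\le\lambda$, then $\exp(hX)$ is tame for $|h|\le p^\lambda$.

Let $\mathcal B_0\subseteq\mathcal B$ be the ideal of functions that vanish when $y$ is within some positive distance of $\partial D_y$. We extend them by zero to $\mathbb R^n$.

A *maneuver* is a finite sequence of fields $Z_j=\sum_k\alpha_{jk}f_k$ with $\alpha_{jk}\in\mathcal B_0$. Its *intermediate maps* are
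$$\exp(\tau Z_j)\circ\exp(Z_{j-1})\circ\dots\circ\exp(Z_1),\qquad\tau\in[0,1],$$
and the last of these is its *end map*. Its *cost* is $J=\sum_j\sup\|(\alpha_{j1},\dots,\alpha_{jm})\|$. By rescaling time, the driftless system can execute it in any time $T$ with a feedback of amplitude $J/T$.

Let $X$ be a field on $\mathbb R^n$, bounded with all derivatives, and let $\lambda\ge w(X)$. We call $X$ *$(a,\lambda)$-realizable* if, for every $N$, there is a family of maneuvers, indexed by $p$ and by $h\in[-p^\lambda,p^\lambda]$, with

- tame intermediate maps;
- cost $O(p^{\lambda-a})$;
- end map $\exp(hX)+O(p^N)$.

**Lemma 1.** *Let $X$ be $(a,\lambda)$-realizable, let $Y$ be $(b,\mu)$-realizable with $\mu>0$, and put $c=\max\{a+\mu,b+\lambda\}$.*

1. *If $w(X)\le\lambda'<\lambda$, then $X$ is $(a,\lambda')$-realizable.*
2. *If $(a,\lambda)=(b,\mu)$, then $X+Y$ is $(a,\lambda)$-realizable.*
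3. *If $\lambda>0$, then $[X,Y]$ is $(c,\max\{\lambda,\mu\})$-realizable.*
4. *If $\lambda=0$, then $\exp(X)_*Y$ is $(c,\mu)$-realizable.*

*Proof.* 1) We may assume $N\ge\lambda_\nu$. Let $|h|\le p^{\lambda'}$, $K=\lceil p^{\lambda'-\lambda}\rceil$, and $F=\exp(hX/K)$. Take a maneuver with end map $E=F+O(p^{N+\lambda})$ and repeat it $K$ times. The total cost is $O(p^{\lambda'-a})$. For $j\le K$,
$$E^j=F^j\circ R_j\circ\dots\circ R_1,\qquad R_l=F^{-l}\circ E\circ F^{l-1}=\mathrm{id}+O(p^{N+\lambda}).$$
Since $Kp^{N+\lambda}\le2p^N$, the products $R_j\circ\dots\circ R_1$ have uniformly bounded derivatives. This follows from the discrete Grönwall inequality by induction on the order of the derivative. By telescoping, these products equal $\mathrm{id}+O(p^N)$.

The same argument applies to $E^{-1}$, so $E^{\pm j}=F^{\pm j}+O(p^N)$. Since $w(X)\le\lambda'$, the maps $F^j$ are tame. Hence so are the maps $E^j$ and all intermediate maps.

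2), 3) By the Chow–Rashevskii theorem, the free nilpotent Lie group of step $N'$ with generators $A,B$ is generated by the subgroups $e^{sA}$ and $e^{sB}$. Thus $e^{A+B}$ and $e^{[A,B]}$ are finite products of such factors. Splitting the factors, we may assume $|s|\le1$. Substitute $A=h_1X$ and $B=h_2Y$. By Taylor's formula, the corresponding identities for flows hold up to $O((|h_1|+|h_2|)^{N'+1})$. Choose $N'$ large and replace each factor by a maneuver.

Taking $h_1=h_2=h$ proves 2). Taking $h_1=p^\lambda$ and $h_2=hp^{-\lambda}$ realizes $\exp(h[X,Y])$ for $|h|\le p^{\lambda+\mu}$ at the cost
$$O(p^{\lambda-a}+p^{\mu-b})=O(p^{\lambda+\mu-c}).$$
So $[X,Y]$ is $(c,\lambda+\mu)$-realizable, and 3) follows from 1).

4) The flow of $\exp(X)_*Y$ is $\exp(X)\circ\exp(hY)\circ\exp(-X)$. It is realized at the cost $O(p^{-a}+p^{\mu-b})=O(p^{\mu-c})$. The push-forward does not change the weight, because $\exp(X)$ preserves $y$. ∎

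Let $\mathcal S_{a,\lambda}$ be the set of $X\in\mathcal X$ with $w(X)\le\lambda$ such that $\alpha X$ is $(a,\lambda)$-realizable for every $\alpha\in\mathcal B_0$. It increases with $a$. By Lemma 1, it is a module if $\lambda>0$.

**Lemma 2.** *Every field $X$ of positive weight at level $a$ of the tolerance flag is a sum of elements of the modules $\mathcal S_{a,\lambda_l}$ with $\lambda_l\le w(X)$.*

*Proof.* Put $\mathcal S_a=\sum_l\mathcal S_{a,\lambda_l}$. Suppose that $X=X_1+\dots+X_j$ with $X_l\in\mathcal S_{a,\lambda_l}$, $j\ge2$, and $w(X)<\lambda_j$. Then $X_j=X-\sum_{l<j}X_l$ has weight at most $\lambda_{j-1}$. By Lemma 1.1, it can be merged with $X_{j-1}$. Repeating this, we obtain the required decomposition for every $X\in\mathcal S_a$ of positive weight. If $w(X)=0$, we obtain $X\in\mathcal S_{a,\lambda_1}$, and then $X\in\mathcal S_{a,0}$.

It remains to show that $\{\mathcal S_a\}$ is admissible. Clearly, $f_k\in\mathcal S_{0,\lambda_\nu}$. By the decomposition, it suffices to check the rule for $X\in\mathcal S_{a,\lambda}$ and $Y\in\mathcal S_{b,\mu}$, with $c=\max\{a+\mu,b+\lambda\}$. Given $\alpha\in\mathcal B_0$, choose a function $\chi(y)$ in $\mathcal B_0$ that equals $1$ near the support of $\alpha$.

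If $\lambda>0$, we may assume $\lambda\le\mu$ by symmetry. Then
$$\alpha[X,Y]=[\chi X,\alpha Y]-(X\alpha)Y$$
is $(c,\mu)$-realizable by Lemma 1. If $\lambda=0$, the same is true for
$$\alpha\exp(X)_*Y=\exp(\chi X)_*\big((\alpha\circ\exp X)\,Y\big).\qquad∎$$

### B. Proof of Theorem 1

By (4) and Lemma 2, there are fields $X_i\in\mathcal S_{\kappa,w_i}$ with $\Pi_{w_i}X_i^y\equiv\mathbf e_i$. Let $\chi(y)$ in $\mathcal B_0$ equal $1$ at the points of $D_y$ at distance at least $\delta/4$ from $\partial D_y$. For each $l$ and each choice of signs, fix a maneuver with tame intermediate maps, cost $O(p^{\lambda_l-\kappa})$, and end map
$$E=\exp\Big(p^{\lambda_l}\chi\sum_{w_i=\lambda_l}\sigma_iX_i\Big)+O(p^{2\lambda_\nu}).\tag{8}$$
A maneuver for a loose tolerance takes so long that the tighter coordinates must be corrected while it runs. We therefore nest the maneuvers.

*The feedback.* Let $\varepsilon_l$ be an integer power of $2$ such that $V_l=p^{\lambda_l}/\varepsilon_l\in[K_l,2K_l]$. The constants $K_l$ are chosen below. For small $p$, we have $\varepsilon_1>\dots>\varepsilon_\nu$.

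At each multiple of $\varepsilon_l$, loop $l$ samples the signs $\sigma_i$ with $w_i=\lambda_l$ and selects the corresponding maneuver. The loop is *open* during the first half of each of its periods. At any time, the open loop with the largest index executes its maneuver, and the other loops wait. If no loop is open, then $u=0$.

Loop $l$ receives the time $2^{l-\nu-1}\varepsilon_l$ in each period, and we scale its maneuver to take exactly this time. Thus $\|u\|=O(p^{-\kappa})$. In particular, solutions cannot blow up.

*An auxiliary state.* Let $\Phi_t^l$ be the intermediate map reached by loop $l$ if this loop is open, and the identity otherwise. Define $\xi(t)$ by
$$x(t)=\Psi_t(\xi(t)),\qquad\Psi_t=\Phi_t^\nu\circ\dots\circ\Phi_t^1 .$$
The family $\Psi_t$ is tame, with constants independent of the $K_l$. While loop $l$ executes, the factors with larger indices are the identity, and those with smaller indices are frozen. Hence $\partial_t\Psi_t=(\sum_ku_kf_k)\circ\Psi_t$, and $\dot\xi=(D\Psi_t)^{-1}f_0$ except when a loop closes. Therefore
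$$\|\dot\xi\|\le C_1,\qquad|y_i-\xi_i|\le C_1p^{w_i},\qquad\xi(0)=x(0).\tag{9}$$

We argue on an interval $[0,t_1]$ on which $\|y-y^*\|\le3\delta/2$. For small $p$, we then have $\chi=1$ along the flow segments in (8) that end near $x(t)$.

When loop $l$ closes, its maneuver is complete, no other loop closes, and the factors with larger indices are the identity. With $\Theta=\Phi_t^{l-1}\circ\dots\circ\Phi_t^1$, the state $\xi$ jumps from $\xi^-=\Theta^{-1}(E^{-1}(x))$ to $\xi^+=\Theta^{-1}(x)$. The $i$-th component of $\Theta^{-1}-\mathrm{id}$ has Lipschitz constant $O(p^{w_i})$. So (8) gives
$$\xi_i^+-\xi_i^-=\begin{cases}O(p^{\lambda_l}),&w_i<\lambda_l,\\ \sigma_ip^{w_i}+O(p^{2w_i}),&w_i=\lambda_l,\\ O(p^{w_i+\lambda_l}),&w_i>\lambda_l.\end{cases}\tag{10}$$
Enlarge $C_1\ge2$ so that the first line is bounded by $C_1p^{\lambda_l}$.

*Contraction.* Fix $i\le n_1$ with $w_i=\lambda_l$, and put $\eta=\xi_i-y_i^*$. During one period of loop $l$, each loop $j>l$ closes $\varepsilon_l/\varepsilon_j$ times, and each loop $j\le l$ closes at most once. By (9) and (10), apart from one jump $\sigma_ip^{w_i}$, the total variation of $\eta$ over this period is at most
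$$p^{w_i}\Big(\frac{C_1+L+C_1\sum_{j>l}V_j}{V_l}+O(p^{\lambda_1})\Big).$$
Define $K_l=4(C_1+L+2C_1\sum_{j>l}K_j)$ for $l=\nu,\dots,1$. Then this variation is at most $p^{w_i}/2$ for small $p$, and also $\varepsilon_l\le p^{w_i}/2$.

If $|\eta|>C_1p^{w_i}$ at a sampling instant, then $\sigma_i=-\operatorname{sign}\eta$ by (9). Consequently,
$$|\eta((k+1)\varepsilon_l)|\le\max\{|\eta(k\varepsilon_l)|-\varepsilon_l,\ (C_1+2)p^{w_i}\}.$$
Within a period, $\eta$ varies by at most $3p^{w_i}/2$. Iterating and using (9), we obtain
$$|y_i(t)-y_i^*(t)|\le\max\{|y_i(0)-y_i^*(0)|-t,\,0\}+(2C_1+4)p^{w_i}.$$
For small $p$, this keeps $\|y-y^*\|$ strictly below $3\delta/2$, so the estimate holds for all $t\ge0$.

Finally, apply the construction with $c_0p$ in place of $p$, where $(2C_1+4)c_0^{\lambda_1}\le1$. This gives (2) and completes the proof. ∎

### C. An approximate first integral

Let $\mathcal P$ be the algebra of polynomials $\phi(x,\zeta)$ in $\zeta\in\mathbb R^{n_1}$ with coefficients in $\mathcal B$, graded by $\deg\zeta_i=w_i$. Write $[\phi]_d$ for the part of degree $d$. Write $\operatorname{ord}\phi$ for the lowest degree present, with $\operatorname{ord}0=\infty$. For $X\in\mathcal X$, put
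$$\hat X\phi=\frac{\partial\phi}{\partial x}X+\frac{\partial\phi}{\partial\zeta}X^y .$$
This is the derivative along $X$ when $\zeta=y-\mathrm{const}$. The map $X\mapsto\hat X$ is $\mathcal B$-linear and preserves brackets. Moreover, $\hat X$ lowers the order by at most $w(X)$.

The subscript "$<s$" will denote the largest level in $\Gamma$ below $s$. For $s\le0$, the corresponding module and projectors are zero.

**Lemma 3.** *Let the flag be admissible and regular. Let $\kappa>0$, let $\lambda$ be one of the weights, and put $Q=\Pi_\lambda-P_{<\kappa,\lambda}$. Then there is a $\psi\in\mathcal P^{n_1}$ such that*
$$\operatorname{ord}(\psi-Q\zeta)>\lambda,\qquad\operatorname{ord}\hat f_k\psi\ge\kappa,\quad k=\overline{1,m}.\tag{11}$$

*Proof.* We first record an invariance property. Let $Z\in\Delta_{<s}$ have weight zero, let $T=\exp(\tau Z)$ with $\tau\in\mathbb R$, and let $\mu$ be a weight. By (3), $T_*$ preserves the set of fields of weight $\mu$ in $\Delta_{<s+\mu}$. Also, $(T_*X)^y\circ T=X^y$. Using both $T$ and $T^{-1}$, we get
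$$P_{<s+\mu,\mu}\circ T=P_{<s+\mu,\mu}.\tag{12}$$

For $d\in\Gamma$, we say that $\phi\in\mathcal P$ has *property $H_d$* if

- (H1) $\operatorname{ord}\hat X\phi\ge\min\{\kappa-a,\ d-w(X)\}$ for all $a$ and all $X\in\Delta_a$;
- (H2) $\hat Z\phi=0$ for all $Z\in\Delta_{<\kappa-d}$ of weight zero.

Let $d^+$ be the successor of $d$ in $\Gamma$. Since $\operatorname{ord}\hat X\phi+w(X)\in\Gamma\cup\{\infty\}$, the inequality $\operatorname{ord}\hat X\phi>d-w(X)$ implies $\operatorname{ord}\hat X\phi\ge d^+-w(X)$.

*Start of the induction.* Each component of $Q\zeta$ has property $H_{\lambda^+}$. Indeed, (H2) follows from (12) with $s=\kappa-\lambda$. For (H1), note that
$$\hat X(Q\zeta)=QX^y+(XQ)\zeta,$$
where the last term has degree $\lambda$. There are three cases.

- If $a\ge\kappa$ or $w(X)>\lambda$, it suffices that the order is nonnegative.
- If $a<\kappa$ and $0<w(X)\le\lambda$, then $QX^y=0$. The order is at least $\lambda>\lambda-w(X)$.
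- If $w(X)=0$, the order is at least $\lambda$. Either $\lambda\ge\kappa-a$, or the expression vanishes by (12).

*Induction step.* Let $\phi$ have property $H_d$. We construct a homogeneous $\vartheta\in\mathcal P$ of degree $d$ such that $\phi-\vartheta$ has property $H_{d^+}$. With $\mu$ ranging over the distinct weights, put
$$\mathcal N_\mu=\{X\in\Delta_{<\kappa-d+\mu}:w(X)\le\mu\},\qquad P=\sum_\mu P_{<\kappa-d+\mu,\mu}.$$
For $X\in\mathcal N_\mu$, (H1) gives $\operatorname{ord}\hat X\phi\ge d-\mu$. The inequality is strict if $w(X)<\mu$.

By regularity, choose $X_i\in\mathcal N_{w_i}$ with $\Pi_{w_i}X_i^y=P\mathbf e_i$, taking $X_i=0$ if $P\mathbf e_i\equiv0$. Put $\omega_i=[\hat X_i\phi]_{d-w_i}$. If $X\in\mathcal N_\mu$, then $X-\sum_{w_i=\mu}X^iX_i$ belongs to $\mathcal N_\mu$ and has weight less than $\mu$. Hence
$$[\hat X\phi]_{d-\mu}=\langle\omega,\Pi_\mu X^y\rangle,\qquad X\in\mathcal N_\mu.\tag{13}$$
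Taking $X=X_i$ shows that $\omega=P\omega$.

By (3), $[X_i,X_j]$ lies at a level below $\kappa-d+w_i+w_j$. Its weight is less than $w_i+w_j$. Thus (H1) implies that $[\hat X_i,\hat X_j]\phi$ has no term of degree $d-w_i-w_j$. Computing this term gives
$$\frac{\partial\omega_j}{\partial\zeta}P\mathbf e_i=\frac{\partial\omega_i}{\partial\zeta}P\mathbf e_j .$$
So, for each $x$, the form $\langle\omega,d\zeta\rangle$ is closed on the affine spaces parallel to $\operatorname{im}P(x)$. Define
$$\vartheta(x,\zeta)=\int_0^1\big\langle\omega\big(x,(I-P)\zeta+\tau P\zeta\big),\,P\zeta\big\rangle\,d\tau.\tag{14}$$
Since $P$ commutes with every $\Pi_\mu$, this element of $\mathcal P$ is homogeneous of degree $d$. By the Poincaré lemma, $(\partial\vartheta/\partial\zeta)v=\langle\omega,v\rangle$ for $v\in\operatorname{im}P$. Together with (13), this yields
$$\operatorname{ord}\hat X(\phi-\vartheta)>d-\mu,\qquad X\in\mathcal N_\mu.\tag{15}$$

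Next, let $Z\in\Delta_{<\kappa-d}$ have weight zero, and let $T=\exp(\tau Z)$. By (H2) and (12), both $\phi$ and $P$ are $T$-invariant. Take $X\in\mathcal N_\mu$ of weight $\mu$. Apply (13) to $X$ at the point $x$ and to $T_*X$ at the point $T(x)$. The left-hand sides agree, so $\omega(T(x),\zeta)-\omega(x,\zeta)$ is orthogonal to $\operatorname{im}P(x)$. As $\omega=P\omega$, this difference is zero. Now (14) shows that $\hat Z\vartheta=0$.

Thus $\phi-\vartheta$ is annihilated by all such $Z$, which gives (H2) for $d^+$. Together with (15), it also gives (H1) for $d^+$ whenever $\kappa-a>d-w(X)$. In the remaining case, $\operatorname{ord}\hat X\phi\ge\kappa-a$ and $\operatorname{ord}\hat X\vartheta\ge d-w(X)\ge\kappa-a$. The induction step is complete.

After finitely many steps, $d\ge\kappa+\lambda_\nu$. Then (H1) with $a=0$ gives (11). ∎

### D. Proof of Theorem 2

Suppose that $P_{<\kappa,\lambda}\equiv\Pi_\lambda$ for all weights $\lambda$. The $y$-parts of the fields in Definition 3 would then form a unitriangular matrix, and (4) would hold below $\kappa$. Hence $Q=\Pi_\lambda-P_{<\kappa,\lambda}\not\equiv0$ for some $\lambda$. Since $Q$ is a continuous projector and $D$ is connected, $\operatorname{tr}Q(x)\ge1$ everywhere.

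Take $\psi$ from Lemma 3. Let $A$ bound $\|\partial\psi/\partial\zeta\|$ for $\|\zeta\|\le1$, and put $A_0=8n_1^{3/2}A$.

Let $B_{3\delta}(y^0)\subseteq D_y$. For $\rho\le\delta$, the *tour of size $\rho$* moves with speed $L$ from $y^0$ to $y^0+\rho\mathbf e_i$ and back, for each $i$ with $w_i=\lambda$ in turn. It takes a time at most $2n_1\rho/L$. Assume that
$$8n_1p^\lambda\le\rho\le16n_1p^\lambda,\tag{16}$$
and that a solution lies in $Y_t^p$ while $y^*$ makes this tour, starting at the time $t_1$.

There is an $i$ with $w_i=\lambda$ and $\|Q(x(t_1))\mathbf e_i\|\ge1/\sqrt{n_1}$. Let $t_2$ be the time at which $y^*=y^0+\rho\mathbf e_i$, and put $\zeta(t)=y(t)-y(t_2)$. Then $\zeta_j(t)=O(p^{w_j})$ on $[t_1,t_2]$ for all $j$, and
$$\|Q(x(t_1))\zeta(t_1)\|\ge\frac\rho{\sqrt{n_1}}-2\sqrt{n_1}\,p^\lambda\ge\frac{3\rho}{4\sqrt{n_1}}.$$

By (11), the function $\psi(x(t),\zeta(t))$ vanishes at $t_2$ and equals $Q\zeta+o(p^\lambda)$ at $t_1$. Its derivative is
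$$\frac{\partial\psi}{\partial x}f_0+\frac{\partial\psi}{\partial\zeta}g_0+\sum_ku_k\hat f_k\psi .$$
For small $p$, the norm of this derivative is at most $O(p^\lambda)+A\sup\|g_0\|+C_2p^\kappa\|u\|$. Integrating and using $L\ge A_0\sup\|g_0\|$, we get
$$\frac{3\rho}{4\sqrt{n_1}}\le o(p^\lambda)+\frac\rho{4\sqrt{n_1}}+C_2p^\kappa\int_{t_1}^{t_2}\|u\|\,dt .$$
All estimates are uniform in the solution. Hence, for small $p$, the mean value of $\|u\|$ over the tour is at least $cp^{-\kappa}$, where $c=L/(8n_1^{3/2}C_2)$.

Repeating this tour periodically proves b). For a), concatenate the tours of sizes $2^{-j}\delta$, $j=0,1,\dots$. This takes a finite time, and we extend the curve periodically. For every small $p$, each period contains a tour satisfying (16). This completes the proof of Theorem 2. ∎

*Proof of (5).* Apply Lemma 3 with $\kappa=k$ and $\lambda=1$. Along a solution in the tube,
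$$\frac d{dt}\big\langle\psi(x,y-y^*),\dot y^*\big\rangle=-\|Q(x)\dot y^*\|^2+O(p)+O(p^k\|u\|).$$
The scalar product itself is $O(p)$, and $\|Q(x)\dot y^*\|$ is the distance from $\dot y^*$ to $G_{k-1,1}(x)$. Integration over $[0,T]$ gives (5). ∎
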